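# Patience and Pareto-Optimality for Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner commits to an algorithm for a repeated game, and an optimizer with unknown payoffs best-responds. Arunachaleswaran, Collina and Schneider proved that no-swap-regret algorithms are Pareto-optimal in this setting. Both of their players value all rounds equally. We determine how much the conclusion owes to this assumption by letting the optimizer weight round $t$ of $T$ by $\delta^{t/T}$.

For a known $\delta<1$ there is a dichotomy that does not depend on $\delta$: either every no-swap-regret algorithm is Pareto-optimal, or *every no-regret algorithm is Pareto-dominated*. A condition on the learner's payoffs decides which, and large random games are of the second kind. If $\delta$ is only known to lie in an interval, no-swap-regret algorithms lose Pareto-optimality at a sharp threshold computable by linear programming. In every case, a Pareto-optimal algorithm can be built by measuring swap regret with the weights of the most patient possible opponent. The proofs rest on a characterization of the sets of time-paths of play that an algorithm can offer.

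## 1 Introduction

Suppose a firm hands a repeated decision to a learning algorithm, and a rival studies that algorithm before responding. The firm does not know what the rival wants. Which algorithms can it rule out?

Arunachaleswaran, Collina and Schneider [ACS24] propose ruling out an algorithm if another does as well against every opponent and better against some. They show that this test can eliminate Follow-The-Regularized-Leader, but never eliminates a no-swap-regret algorithm. Their analysis summarizes a game by its average play, which suffices because neither player cares when anything happens.

Timing matters once the players differ in patience. Take the following payoffs for the learner, who chooses a column.

| | $P$ | $Q$ |
|---|---|---|
| $H$ | $1$ | $1/2$ |
| $N$ | $-1$ | $-1/2$ |

Consider an optimizer who above all wants the learner to play $Q$, and who otherwise prefers $H$. Against a no-regret algorithm it mixes evenly, and the learner earns $0$. If the optimizer discounts, the first half of its total weight falls on a fraction $s<1/2$ of the rounds. It is equally happy to play $N$ in those rounds and $H$ afterwards, provided the learner stays with $Q$. The learner would then earn $1/2-s>0$. No no-regret algorithm can make this promise, because $P$ would have earned twice as much.

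This alone says nothing about Pareto-optimality. A promise made to one optimizer is available to all, and any of them may abandon the arrangement halfway. When can a learner profit from a difference in patience without losing against anyone?

### 1.1 Our results and techniques

We give round $t$ weight $\delta^{t/T}$ in the optimizer's utility. Thus $\delta$ is the discount over the *whole game*, and $\delta=1$ is the model of [ACS24]. For generic games in which the learner has no dominant action, we prove the following.

- **Known patience (Theorem 5.1).** Call a game *rigid* if each vertex of the learner's best-response regions is a minimax strategy on its own support. Fix any $\delta<1$. In a rigid game, all no-swap-regret algorithms are Pareto-optimal. In every other game, all no-regret algorithms are Pareto-dominated.

- **Unknown patience (Theorem 4.1).** Suppose the learner knows only that $\delta\in[a,b]$, with $a<b\le1$. No-swap-regret algorithms are Pareto-optimal exactly when $b\ge\kappa$, for an explicit constant $\kappa$ of the game. For $b>1$ there is a second exact threshold, for algorithms with no swap regret on any interval of rounds.

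- **A replacement (Corollary 4.3).** For every $b$, an algorithm permitting exactly those paths of play that never accumulate $b$-discounted swap regret is Pareto-optimal. For known $\delta<1$ in a non-rigid game, a discounted form of regret matching already dominates all no-swap-regret algorithms at once (Theorem 5.2).

Both extremes of the threshold are common. If one action of the opponent is best for the learner whatever the learner does, as in Chicken, then $\kappa=1$. In large random games $\kappa=0$, although these games are not rigid.

We replace the asymptotic menus of [ACS24] by *dynamic menus*, which record the order of play, and characterize them in Theorem 3.2. The Pareto-optimality proof of [ACS24] treats both utilities as linear functions of one average profile, so it does not apply here. Our substitute, Lemma 4.2, takes the worst violation of the swap-regret constraints and cancels it by inserting the learner's favorite outcome at the start of the game.

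### 1.2 Takeaways and future directions

Swap regret remains the relevant quantity, but it should be computed with the opponent's weights. Stronger guarantees can also hurt: for known $\delta>1$, an algorithm with no regret on every interval is always dominated.

The improvements in Theorem 5.1 use the convention of [ACS24] that ties are broken in the learner's favor. Those in Theorem 4.1 use strict incentives. We leave open the classification of all Pareto-optimal dynamic menus, and the status of general no-regret algorithms when $\delta$ is unknown.

### 1.3 Related work

Strategizing against learners was studied in [BMSW18, DSS19]. Menus, Pareto-optimality, and the device of letting the optimizer announce a plan backed by a fallback algorithm are due to [ACS24]. The framework has since been extended to priors over opponents [ACS25], polytope games [ACM+25] and more players [CFLW26]. We know of no earlier treatment of this notion of Pareto-optimality under unequal patience.

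That players of unequal patience can gain by trading payoffs across time is a classical idea, developed for repeated games with known payoffs by Lehrer and Pauzner [LP99]. Deferring a reward to secure compliance is also standard [Ray02]. In pricing, Vanunts and Drutsa [VD19] show that unequal patience can make a constant price suboptimal in expectation. Other work uses impatience to learn about an opponent whose effective horizon is $o(T)$ [ARS13, HLNW22]. Our opponent's effective horizon is $\Theta(T)$, and an improvement must be harmless against every payoff matrix. Our two-phase paths resemble the free-fall contracts of [GKS+24], who also study a principal uncertain about the horizon.

## 2 Model and preliminaries

The optimizer has actions $[m]$ and the learner has actions $[n]$. In round $t\le T$ they choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$. A *learning algorithm* $\mathcal A$ gives $y_t$ as a function of $T$ and $x_1,\dots,x_{t-1}$. Elements of $\Delta_{mn}$, such as $x_t\otimes y_t$, are *correlated strategy profiles* (CSPs). We regard payoff matrices as linear functionals on $\mathbb R^{m\times n}$.

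The learner knows its payoff $u_L$ and receives $\frac1T\sum_t u_L(x_t,y_t)$. The optimizer has a *type* $(u,\delta)\in\mathbb R^{m\times n}\times D$, where $D=[a,b]$ and $0<a\le b$. It receives
$$\sum_t\delta^{t/T}u(x_t,y_t)\Big/\sum_t\delta^{t/T}.$$
Let $v(T,\varepsilon)$ be the supremum of the learner's utility over the optimizer's $\varepsilon$-best responses to $\mathcal A$. Following [ACS24], put
$$V_L(\mathcal A,u,\delta)=\lim_{\varepsilon\to0}\liminf_{T\to\infty}v(T,\varepsilon).$$

**Definition 2.1.** $\mathcal A'$ *Pareto-dominates* $\mathcal A$ on $D$ if $V_L(\mathcal A',u,\delta)\ge V_L(\mathcal A,u,\delta)$ for all types, with strict inequality on a set of positive measure. When $a=b$, the measure is on $u$ alone. An algorithm that is not dominated is *Pareto-optimal* on $D$.

**Assumptions on the game.** Let $f(x)=\max_j u_L(x,j)$, and let $\mathrm{BR}(x)$ be the set of maximizing actions. We assume throughout that:

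1. $u_L$ has a unique largest entry $U^+$, at $\varphi^+=i^*\otimes j^*$;
2. $|\mathrm{BR}(x)|\le|\mathrm{supp}(x)|$ for every $x\in\Delta_m$;
3. $j^*$ is not a best response to every $x$.

The first two hold for almost every $u_L$. The third excludes a dominant action.

The second assumption is the usual nondegeneracy condition. It says that at most $m$ defining inequalities of the $m$-dimensional polyhedron $\{(x,v):x\in\Delta_m,\ v\ge f(x)\}$ are tight at any point. The tight inequalities are therefore independent and can be relaxed separately. In particular:

> **(N)** If $j\in\mathrm{BR}(x)$, then some $x'$ with the same support as $x$ has $\mathrm{BR}(x')=\{j\}$.

**Regret constraints.** Let $J$ be the set of actions that are best responses to some $x$. Define
$$c_{jk}(z)=\sum_i z_{ij}\big(u_L(i,k)-u_L(i,j)\big),\qquad r_k=\sum_jc_{jk}.$$
The polytope $\mathcal M_{NSR}$ consists of the CSPs with $c_{jk}\le0$ for all $j\in[n]$ and $k\in J$. The polytope $\mathcal M_{NR}$ consists of those with $r_k\le0$ for all $k\in J$. The constraints for $k\notin J$ follow from these. Equivalently, a CSP is in $\mathcal M_{NSR}$ when each column $j$ lies in the cone
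$$C_j=\{X\in\mathbb R^m_{\ge0}:u_L(X,j)\ge u_L(X,k)\text{ for all }k\}.$$
We write $|X|=\sum_iX_i$. Let $h(u)$ be the maximum of $u$ on $\mathcal M_{NSR}$, and let $V_{NSR}(u)$ be the largest value of $u_L$ among its maximizers.

**Classes of algorithms.** An algorithm is *no-regret* if $\sum_t r_k(x_t\otimes y_t)\le o(T)$ for all $k$, uniformly over the optimizer's play. It is *no-swap-regret* if the same holds for every $c_{jk}$. Either guarantee is *adaptive* if it holds uniformly over all intervals of rounds. Restarting an algorithm every $\lceil\sqrt T\rceil$ rounds makes its guarantee adaptive.

## 3 From learning algorithms to dynamic menus

### 3.1 The dynamic menus of a learning algorithm

A *schedule* is a measurable map $\varphi:[0,1]\to\Delta_{mn}$, up to null sets. Write
$$S_\delta(\varphi,s)=\int_0^s\delta^t\varphi(t)\,dt,\qquad \varphi^\delta=\frac{S_\delta(\varphi,1)}{\int_0^1\delta^t\,dt},\qquad L(\varphi)=u_L(\varphi^1).$$
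A transcript defines the schedule equal to $x_t\otimes y_t$ on $(\frac{t-1}T,\frac tT]$. The two players' utilities are then exactly $u(\varphi^\delta)$ and $L(\varphi)$. Integration by parts gives, for all $\delta,\beta>0$,
$$S_\delta(\varphi,s)=(\delta/\beta)^sS_\beta(\varphi,s)+\ln(\beta/\delta)\int_0^s(\delta/\beta)^tS_\beta(\varphi,t)\,dt.\tag{1}$$

Under the metric $\sup_s\|S_1(\varphi,s)-S_1(\psi,s)\|$, the space of schedules is compact by Arzelà–Ascoli. By (1), all the quantities above are continuous in $\varphi$.

Let $R_T$ be the closure of the set of schedules that an optimizer can produce against $\mathcal A$ in $T$ rounds. A *dynamic menu* of $\mathcal A$ is the closed convex hull of a Hausdorff limit point of $(R_T)$. Every algorithm has at least one, by compactness. We do not assume that it has only one.

For a compact set $\mathcal P$ of schedules, let $V_L(\mathcal P,u,\delta)$ be the largest $L(\varphi)$ among the maximizers of $u(\varphi^\delta)$ on $\mathcal P$. Taking the closed convex hull does not change this value. The next lemma is proved in Appendix A.

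**Lemma 3.1.** $V_L(\mathcal A,u,\delta)$ is the infimum of $V_L(\mathcal P,u,\delta)$ over the dynamic menus $\mathcal P$ of $\mathcal A$.

### 3.2 Characterizing dynamic menus

In [ACS24], a menu must contain a response to every fixed strategy. A dynamic menu must contain one after every history.

**Theorem 3.2.** A nonempty compact convex set $\mathcal P$ of schedules is a dynamic menu iff the following holds.

> **(C)** For all $\varphi\in\mathcal P$, $s\in[0,1]$ and $x\in\Delta_m$, some $\psi\in\mathcal P$ agrees with $\varphi$ up to time $s$ and has the form $x\otimes y(t)$ afterwards.

In that case, some algorithm has $\mathcal P$ as its only dynamic menu.

*Proof.* The optimizer can replace all its moves after round $\lfloor sT\rfloor$ by $x$. For fixed $s$ and $x$, the pairs $(\varphi,\psi)$ related as in (C) form a compact convex set. Hence (C) holds in Hausdorff limits and passes to closed convex hulls. This proves necessity.

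For sufficiency we use Blackwell's theorem [Bla56] in the following form. Suppose a closed convex $M\subseteq\Delta_{mn}$ contains some $x\otimes y$ for each $x$. Then in $\ell$ rounds the learner can force the average CSP to within $O(\ell^{-1/2})$ of $M$, uniformly in $M$.

Split the game into blocks of $\lceil\sqrt T\rceil$ rounds. The optimizer's first mixed action names a schedule $\varphi$ in a finite $1/T$-net of $\mathcal P$. Each block after the first has a script of pure action pairs whose frequencies match the average of $\varphi$ on that block, up to rounding. The learner follows the script until the optimizer deviates, and then finishes that block arbitrarily.

From then on, the learner keeps a reference schedule $\psi\in\mathcal P$, initially $\varphi$. At the start of a block $[s,s']$, let $M$ be the set of averages over $[s,s']$ of the members of $\mathcal P$ that agree with $\psi$ up to $s$. This set is compact and convex, and satisfies Blackwell's hypothesis by (C). The learner approaches $M$ during the block. It then replaces $\psi$ by such a member whose block average is nearest to the realized one.

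Updates never change the past of $\psi$. Each block adds $O(T^{-3/4})$ to the cumulative error, except for at most three blocks that add $O(T^{-1/2})$. So every transcript is within $O(T^{-1/4})$ of $\mathcal P$. Conversely, following the scripts approximates every member of $\mathcal P$. ∎

### 3.3 No-regret and no-swap-regret dynamic menus

**Lemma 3.3.** Let $\mathcal P$ be a dynamic menu and $\beta>0$.

1. If $c=c_{jk}$ or $c=r_k$ with $k\in J$, then $c(S_\beta(\varphi,s))\le\max_{\psi\in\mathcal P}c(S_\beta(\psi,1))$ for all $\varphi\in\mathcal P$ and all $s$.
2. If $\varphi^\beta\in\mathcal M_{NR}$ for all $\varphi\in\mathcal P$, then $\mathcal P$ contains every constant schedule with value in $\mathcal M_{NSR}$.

*Proof.* For the first part, apply (C) at time $s$ with an $x$ such that $k\in\mathrm{BR}(x)$. Then $c(x\otimes y)\ge0$ for every $y$.

For the second, let $\mathrm{BR}(x)=\{j\}$ and apply (C) at time $0$. The constraint $r_j\le0$ forces $y(t)=j$ almost everywhere. By (N), the closed convex hull of these CSPs $x\otimes j$ is $\mathcal M_{NSR}$. ∎

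**Lemma 3.4.** Let $Q$ be a polytope of CSPs, let $\delta<\beta$, and suppose $S_\beta(\varphi,s)\in\mathrm{cone}(Q)$ for all $s$. Then $S_\delta(\varphi,s)\in\mathrm{cone}(Q)$ for all $s$. If $\varphi^\delta$ lies in a face $F$ of $Q$, then every $S_\beta(\varphi,s)$ lies in $\mathrm{cone}(F)$. In particular, if $\varphi^\delta$ is a vertex, then $\varphi$ is constant.

*Proof.* The coefficients in (1) are positive, which gives the first claim. For the second, apply to (1), at $s=1$, a functional that vanishes on $\mathrm{cone}(F)$ and is negative on the rest of $\mathrm{cone}(Q)$. By continuity it vanishes on every $S_\beta(\varphi,t)$. Differentiating in $t$ gives the last claim. ∎

The schedules that never accumulate $\beta$-discounted swap regret form the set
$$\mathcal N_\beta=\{\varphi:S_\beta(\varphi,s)\in\mathrm{cone}(\mathcal M_{NSR})\text{ for all }s\}.$$
It is a dynamic menu, since (C) is met by best-responding to $x$. By Lemma 3.4, $\mathcal N_\beta\subseteq\mathcal N_\delta$ whenever $\delta\le\beta$.

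**Lemma 3.5.**

1. Let $\mathcal P\subseteq\mathcal N_\beta$ be a dynamic menu and $\delta\le\beta$. The optimal utility of type $(u,\delta)$ on $\mathcal P$ is $h(u)$, and
$$V_{NSR}(u)\le V_L(\mathcal P,u,\delta)\le V_L(\mathcal N_\beta,u,\delta).$$
2. A no-swap-regret algorithm has $V_L(\mathcal A,u,\delta)=V_{NSR}(u)$ for all $\delta\le1$. If it is adaptive, this holds for all $\delta>0$.

*Proof.* Every $\varphi\in\mathcal N_\beta$ has $\varphi^\delta\in\mathcal M_{NSR}$, and $\mathcal P$ contains all constants in $\mathcal M_{NSR}$ by Lemma 3.3. This proves the first part.

For the second, let $\mathcal P$ be a dynamic menu of $\mathcal A$. Lemma 3.3 gives $\mathcal P\subseteq\mathcal N_1$. If $\mathcal A$ is adaptive, the schedules in $\mathcal P$ take values in $\mathcal M_{NSR}$ almost everywhere, so $\mathcal P\subseteq\mathcal N_\beta$ for every $\beta$.

The case $\delta=1$ is immediate. Otherwise choose $\beta\ge1$ with $\beta>\delta$ and $\mathcal P\subseteq\mathcal N_\beta$. Let $F$ be the face of $\mathcal M_{NSR}$ maximizing $u$. By Lemma 3.4, an optimal $\varphi$ has all $S_\beta(\varphi,s)$ in $\mathrm{cone}(F)$, and hence $\varphi^1\in F$. Thus $L(\varphi)\le V_{NSR}(u)$. ∎

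Impatience therefore leaves the performance of no-swap-regret algorithms unchanged. It changes what competing algorithms can achieve.

## 4 Pareto-optimality under unknown patience

Let $U_2$ be the most the learner can earn while best-responding with an action other than $j^*$, and measure gains relative to it:
$$U_2=\max\{u_L(x,j):j\ne j^*,\ j\in\mathrm{BR}(x)\},\qquad g_j(X)=u_L(X,j)-U_2|X|.$$
A *trade* is a triple $(j,X,Z)$ such that
$$X\in C_j,\qquad Z\ge0,\qquad X+Z\in C_j\cap C_k\ \text{ for some }k\ne j^*.$$
We allow $k=j$. One should picture the learner playing $j$ against discounted mass $X$ at the start of the game and against discounted mass $Z$ at the end. A trade is *profitable at $\beta$* if
$$g_j(X)+g_j(Z)/\beta>0.$$
Let $I(u_L)$ be the set of $\beta>0$ at which no trade is profitable.

Every trade has $g_j(X)+g_j(Z)\le0$, so in a profitable trade the two terms have opposite signs. Scaling the negative one to $-1$ shows that
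$$I(u_L)=\{\beta>0:\kappa\le\beta\text{ and }\kappa'\beta\le1\},$$
where, maximizing over trades,
$$\kappa=\max\{g_j(Z):g_j(X)\ge-1\},\qquad\kappa'=\max\{g_j(X):g_j(Z)\ge-1\}.$$
Both constants lie in $[0,1]$. Each is the largest value of $O(n)$ linear programs in $2m$ variables.

**Theorem 4.1.** Let $D=[a,b]$ with $a<b$. Let $\mathcal A$ be a no-swap-regret algorithm, assumed adaptive if $b>1$. Then $\mathcal A$ is Pareto-optimal on $D$ iff $b\in I(u_L)$.

Section 4.1 restricts the menus that could dominate $\mathcal A$. Section 4.2 relates schedules to trades, and Section 4.3 finishes the proof.

### 4.1 Constraints on a dominating menu

**Lemma 4.2.** Let $b>0$, and let $\mathcal P$ be a dynamic menu with $V_L(\mathcal P,u,b)\ge V_{NSR}(u)$ for all $u$. If $\mathcal P\not\subseteq\mathcal N_b$, then for some $k\in J\setminus\{j^*\}$,
$$V_L(\mathcal P,c_{j^*k},b)<V_L(\mathcal N_b,c_{j^*k},b).$$

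*Proof.* We use the regret functionals as optimizer payoffs.

First let $j\ne j^*$ and $k\in J$. On $\mathcal M_{NSR}$, the functional $c_{jk}$ attains its maximum $0$ at $\varphi^+$, so $V_{NSR}(c_{jk})=U^+$. Hence some schedule in $\mathcal P$ that is optimal for $(c_{jk},b)$ pays the learner $U^+$. It must be the constant $\varphi^+$, so this type's optimal utility is $0$. By Lemma 3.3, column $j$ of $S_b(\varphi,s)$ lies in $C_j$ for every $\varphi\in\mathcal P$ and every $s$. Only column $j^*$ can leave its cone.

For $k\in J\setminus\{j^*\}$, put $\hat c_k=c_{j^*k}/(U^+-u_L(i^*,k))$, so that $\hat c_k(\varphi^+)=-1$. Let
$$H=\max_k\max_{\varphi\in\mathcal P}\hat c_k(S_b(\varphi,1)).$$
By Lemma 3.3, $H$ also bounds these functionals at all earlier times. Since $\mathcal P\not\subseteq\mathcal N_b$, we have $H>0$. Fix $k$ and $\varphi$ attaining $H$, with $L(\varphi)=V_L(\mathcal P,c_{j^*k},b)$.

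We now insert $\varphi^+$ before $\varphi$. Let $W(t)=\int_t^1b^s\,ds$ and $\lambda=W(0)/(W(0)+H)$. Define $\tau$ by $W(\tau(t))=\lambda W(t)$. Then $\tau$ is increasing, $\tau(1)=1$, and $\tau(t)>t$ for $t<1$. Let $\psi$ equal $\varphi^+$ before time $\tau(0)$, and let $\psi(\tau(t))=\varphi(t)$. Since $b^{\tau(t)}\tau'(t)=\lambda b^t$ and $(1-\lambda)W(0)=\lambda H$,
$$S_b(\psi,\tau(t))=\lambda\big(H\varphi^++S_b(\varphi,t)\big).$$
Therefore $\psi\in\mathcal N_b$ and $\hat c_k(\psi^b)=0$. So $\psi$ is optimal in $\mathcal N_b$ for the type $(c_{j^*k},b)$.

Finally, every part of $\varphi$ has been shortened. For $t<1$,
$$\tau'(t)=\frac{W(\tau(t))/b^{\tau(t)}}{W(t)/b^t}=\frac{\int_0^{1-\tau(t)}b^s\,ds}{\int_0^{1-t}b^s\,ds}<1.$$
As $H>0$, the schedule $\varphi$ is not the constant $\varphi^+$. Thus
$$U^+-L(\psi)=\int_0^1\big(U^+-u_L(\varphi(t))\big)\tau'(t)\,dt<U^+-L(\varphi).\qquad∎$$

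**Corollary 4.3.** For all $0<a\le b$, an algorithm whose only dynamic menu is $\mathcal N_b$ is Pareto-optimal on $[a,b]$.

*Proof.* Let $\mathcal P$ be a dynamic menu of an algorithm that does at least as well against every type. Lemmas 3.1, 3.5 and 4.2 give $\mathcal P\subseteq\mathcal N_b$. Lemma 3.5 then rules out a strict improvement against any type. ∎

For $a=b=1$, this gives another proof, under our assumptions, of the result of [ACS24] that no-swap-regret algorithms are Pareto-optimal.

### 4.2 Reducing schedules to trades

**Lemma 4.4.** Let $b\in I(u_L)$. If a dynamic menu satisfies $V_L(\mathcal P,u,b)\ge V_{NSR}(u)$ for all $u$, then $\mathcal P\subseteq\mathcal N_b$.

*Proof.* Fix $k\in J\setminus\{j^*\}$. A CSP $x\otimes j$ attaining $U_2$, with $j\neq j^*$, maximizes $c_{j^*k}$ on $\mathcal M_{NSR}$, with value $0$. So $V_{NSR}(c_{j^*k})\ge U_2$. By Lemma 4.2, it suffices to show that $L(\varphi)\le U_2$ whenever $\varphi\in\mathcal N_b$ and $c_{j^*k}(\varphi^b)=0$.

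Let $X_j(t)$ be column $j$ of $S_b(\varphi,t)$, and let $Z_j(t)=X_j(1)-X_j(t)$. Each $(j,X_j(t),Z_j(t))$ is a trade. For $j=j^*$ this uses $c_{j^*k}(\varphi^b)=0$.

Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $b^{-t}$. Apply (1) with $\delta=1$ and $\beta=b$. Since $\ln b\int_0^1b^{-t}dt=1-1/b$, we obtain
$$L(\varphi)-U_2=\sum_j\int_0^1\Big(g_j(X_j(t))+\frac{g_j(Z_j(t))}{b}\Big)\,d\nu(t)\le0.\qquad∎$$

### 4.3 Completing the proof

*Proof of Theorem 4.1.* By Lemma 3.5, $\mathcal A$ earns $V_{NSR}(u)$ against every type $(u,\delta)$.

**Case 1: $b\in I(u_L)$.** Suppose $\mathcal A'$ does at least as well against every type, and let $\mathcal P$ be one of its dynamic menus. Lemma 4.4 gives $\mathcal P\subseteq\mathcal N_b$. For almost every type, $\delta<b$ and $u$ has a unique maximizer $z$ on $\mathcal M_{NSR}$. By Lemmas 3.4 and 3.5, the only optimal schedule for such a type is the constant $z$. So $\mathcal A'$ is strictly better only on a null set.

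**Case 2: $b\notin I(u_L)$.** We offer a profitable trade, followed by a small bonus for completing it. Let $(j,X,Z)$ be profitable at $b$, with $X+Z\in C_j\cap C_k$ and $k\ne j^*$. Both $X$ and $Z$ are nonzero, so $k\in J$. Choose $x^\circ$ with $\mathrm{BR}(x^\circ)=\{k\}$. Let $z_2=x_2\otimes j_2$ attain $U_2$, with $j_2\neq j^*$.

For small $\eta>0$, let $\pi$ consist of four consecutive phases, where the weight of an interval is the integral of $b^t$ over it:

1. $(X/|X|)\otimes j$, on an interval of weight $\eta|X|$;
2. $z_2$, for all the time not used by the other phases;
3. $(Z/|Z|)\otimes j$, on an interval of weight $\eta|Z|$;
4. the bonus $x^\circ\otimes j^*$, on $(1-\eta^2,1]$.

Phases 1 and 3 have lengths $\eta|X|+O(\eta^2)$ and $\eta|Z|/b+O(\eta^2)$. So for small enough $\eta$, every $\varphi$ that follows $\pi$ through phase 3 has
$$L(\varphi)=U_2+\eta\big(g_j(X)+g_j(Z)/b\big)+O(\eta^2)>U_2.\tag{2}$$
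Before the bonus, $S_b(\pi,s)$ is a nonnegative combination of $X\otimes j$, $(X+Z)\otimes j$ and $z_2$, so it lies in $\mathrm{cone}(\mathcal M_{NSR})$. The functional $c_{j^*k}$ vanishes on it at the end of phase 3. After the bonus, therefore,
$$c_{j^*k}(\pi^b)>0=h(c_{j^*k}).\tag{3}$$

Let $R$ be the set of schedules that follow $\pi$ up to some time and take values in $\mathcal M_{NSR}$ afterwards. It is compact and satisfies (C). Theorem 3.2 gives an algorithm whose only dynamic menu is the closed convex hull of $R$. We show that this algorithm dominates $\mathcal A$.

Fix a type $(u,\delta)$. The set $R$ contains all constants in $\mathcal M_{NSR}$, so the optimizer gets at least $h(u)$. If it gets exactly $h(u)$, the learner gets at least $V_{NSR}(u)$.

Suppose it gets more, and let $\varphi\in R$ be any optimal schedule. Then $\varphi\notin\mathcal N_b$, so $\varphi$ reaches the bonus, and $L(\varphi)>U_2$ by (2). The bonus affects only column $j^*$. By (1), every other column of $\varphi^\delta$ lies in its cone.

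Let $z$ maximize $u$ on $\mathcal M_{NSR}$. Moving from $z$ towards $\varphi^\delta$ increases $u$, and so leaves $\mathcal M_{NSR}$ immediately. This forces $c_{j^*l}(z)=0$ for some $l\in J\setminus\{j^*\}$. Every nonzero column of $z$ then has a best response other than $j^*$, so $u_L(z)\le U_2$. Hence $L(\varphi)>V_{NSR}(u)$.

This strict improvement occurs whenever $u(\pi^\delta)>h(u)$. These types form a relatively open set, which is nonempty by (3). ∎

The gain in Case 2 holds for every optimal schedule. Against almost every remaining type, tie-breaking is irrelevant too. Such a type has $\delta<b$ and a unique optimal discounted CSP, which is a vertex of $\mathcal M_{NSR}$ and uses one column. A schedule reaching the bonus uses both $j_2$ and $j^*$. So every optimal schedule lies in $\mathcal N_b$ and is constant by Lemma 3.4.

Case 2 is consistent with Corollary 4.3. When $a<b$, the menu $\mathcal N_b$ earns more than $\mathcal A$ only on a null set of types, but Definition 2.1 requires a competitor to match it there as well.

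### 4.4 Implications for particular games

**Corollary 4.5.**

1. If $u_L(i^*,j)>u_L(i,j)$ for all $i\ne i^*$ and all $j$, then $I(u_L)=\{1\}$.
2. If $u_L(i,j)\le U_2$ for all $i$ and all $j\in J\setminus\{j^*\}$, then $\kappa=0$.

*Proof.* For the first part, let $x\otimes j$ attain $U_2$, with $j\neq j^*$, and take $x'$ from (N). Moving $x'$ slightly towards $i^*$ keeps it in $C_j$ and raises the payoff, so $g_j(x')<0=g_j(x)$. For small $\alpha>0$, the trade $(j,\alpha x',x-\alpha x')$ shows that $\kappa=1$.

The strategy $x''=x+\alpha(x-x')$ has $f(x'')\ge u_L(x'',j)>U_2$, so it lies in $C_{j^*}$. Letting $\alpha\to0$ shows that $x\in C_{j^*}$ too. For small $\alpha$, the trade $(j^*,\alpha x'',x-\alpha x'')$ then shows that $\kappa'=1$.

For the second part, trades with $j\ne j^*$ have $g_j(Z)\le0$ by hypothesis. In a trade with $j=j^*$, the action $k$ is weakly worse than $j^*$ against $X$ and ties against $X+Z$. So it is weakly better against $Z$. Then $Z$ has a best response other than $j^*$, and $g_{j^*}(Z)\le0$. ∎

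The game that [ACS24] use against Follow-The-Regularized-Leader also has $I(u_L)=\{1\}$. Its columns are $A=(0,0)$, $B=(-\frac16,\frac13)$ and $C=(-\frac12,\frac12)$, and $U_2=\frac16$. The trades $(B,(1,1),(0,1))$ and $(C,(0,2),(1,0))$ give $\kappa=\kappa'=1$.

Intermediate thresholds occur as well. For the columns $(1,-1)$, $(\frac12,0)$ and $(-\frac7{10},\frac25)$, we have $U_2=\frac25$. The extremal trades are $(2,(1,3),(5,0))$ and $(1,(2,0),(0,1))$, and $I(u_L)=[\frac5{11},\frac76]$.

## 5 No-regret algorithms under known patience

When $\delta$ is known, the learner can rearrange play while leaving the discounted CSP exactly unchanged. No bonus is needed, and many more algorithms become dominated.

Call $x$ a *corner* if $|\mathrm{BR}(x)|=|\mathrm{supp}(x)|$. By nondegeneracy, the vertices of $\mathcal M_{NSR}$ are the CSPs $x\otimes j$ with $x$ a corner and $j\in\mathrm{BR}(x)$. These are also vertices of $\mathcal M_{NR}$, because the two polytopes have the same face of CSPs supported on column $j$.

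The game is *rigid* if every corner $x$ minimizes $f$ among the mixed strategies supported within $\mathrm{supp}(x)$. Generic small perturbations of Matching Pennies are rigid. The game in the introduction is not.

**Theorem 5.1.** Let $D=\{\delta\}$.

1. If $\delta<1$ and the game is rigid, every no-swap-regret algorithm is Pareto-optimal.
2. If $\delta<1$ and the game is not rigid, every no-regret algorithm is Pareto-dominated.
3. If $\delta>1$, every adaptive no-regret algorithm is Pareto-dominated.

Adaptivity is needed in part 3. For $\delta>1$ we have $\mathcal N_\delta\subseteq\mathcal N_1$, so the algorithm of Corollary 4.3 has no swap regret.

### 5.1 Rescheduling a vertex

*Proof of part 1.* Fix $j\in J\setminus\{j^*\}$, and let $x$ be a corner maximizing $u_L(\cdot,j)$ on $C_j\cap\Delta_m$. Take $x'$ from (N). By rigidity, $x'$ is a maximizer too. A neighborhood of $x'$ in $\Delta_m$ lies in $C_j$, so $x'$ maximizes this linear function on all of $\Delta_m$. Hence $u_L(i,j)\le U_2$ for all $i$. Corollary 4.5 now gives $\delta\in I(u_L)$.

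By Lemma 4.4, any dynamic menu of a dominating algorithm lies in $\mathcal N_\delta$. Almost every $u$ has a unique maximizer $x\otimes j$ on $\mathcal M_{NSR}$, and an optimal schedule then has $\varphi^\delta=x\otimes j$. Thus $S_\delta(\varphi,t)=X(t)\otimes j$, where $X(t)\in C_j$ is supported within $\mathrm{supp}(x)$.

Put $G(t)=u_L(X(t),j)-f(x)|X(t)|$. Then $G(1)=0$, and $G\ge0$ by rigidity. By (1),
$$L(\varphi)-f(x)=\ln\delta\int_0^1\delta^{-t}G(t)\,dt\le0.$$
Since $f(x)=V_{NSR}(u)$, strict improvement is confined to a null set. ∎

*Proof of parts 2 and 3.* We first find a corner $x$, an action $j\in\mathrm{BR}(x)$, and a mixed strategy $x^0\in C_j$ supported within $\mathrm{supp}(x)$. We want $f(x^0)<f(x)$ in part 2 and $f(x^0)>f(x)$ in part 3.

- In part 2, take a corner $x$ violating rigidity. By convexity, there are strategies $x^0$ on its support with $f(x^0)<f(x)$ arbitrarily close to $x$. Take one close enough that $\mathrm{BR}(x^0)\subseteq\mathrm{BR}(x)$, and any $j\in\mathrm{BR}(x^0)$.
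- In part 3, take a pure action $i$ with $j^*\notin\mathrm{BR}(i)$. Let $x$ be the last point of $C_{j^*}$ on the segment from $i^*$ to $i$. It is a corner with support $\{i^*,i\}$. Set $j=j^*$ and $x^0=i^*$.

Write $x=\alpha x^0+(1-\alpha)x^1$ with $0<\alpha<1$ and $x^1\in\Delta_m$. Choose $s$ with $\int_0^s\delta^tdt=\alpha\int_0^1\delta^tdt$. Let $\pi$ equal $x^0\otimes j$ up to time $s$ and $x^1\otimes j$ afterwards.

Every $S_\delta(\pi,t)$ is a nonnegative combination of $x^0\otimes j$ and $x\otimes j$. So $\pi\in\mathcal N_\delta$, and $\pi^\delta=x\otimes j$. Also $s<\alpha$ if $\delta<1$, and $s>\alpha$ if $\delta>1$. In both cases,
$$L(\pi)-f(x)=(s-\alpha)\big(u_L(x^0,j)-u_L(x^1,j)\big)>0.\tag{4}$$

Let $\mathcal P$ be a dynamic menu of the given algorithm $\mathcal A$. There is a $\beta>\delta$ such that $S_\beta(\varphi,t)\in\mathrm{cone}(\mathcal M_{NR})$ for all $\varphi\in\mathcal P$ and all $t$. In part 2, take $\beta=1$ and use Lemma 3.3. In part 3 any $\beta>\delta$ works, since $\varphi(t)\in\mathcal M_{NR}$ almost everywhere.

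Let $\mathcal U$ be the nonempty open set of payoffs uniquely maximized on $\mathcal M_{NR}$ at $x\otimes j$. For $u\in\mathcal U$, Lemmas 3.3 and 3.4 show that the only optimal schedule in $\mathcal P$ is the constant $x\otimes j$. Thus $V_L(\mathcal A,u,\delta)=f(x)$ on $\mathcal U$.

Now let $\mathcal A'$ use the first round to let the optimizer choose between $\mathcal A$ and an algorithm for $\mathcal N_\delta$. It runs the chosen algorithm one round late. Its dynamic menus are the closed convex hulls of the sets $\mathcal P\cup\mathcal N_\delta$.

Every discounted CSP of $\mathcal N_\delta$ is already offered by a constant schedule in $\mathcal P$. So all previously optimal schedules remain optimal, and the learner loses against no type. For $u\in\mathcal U$, the schedule $\pi$ is now optimal too, and (4) gives a strict gain. ∎

### 5.2 Discounted regret matching

The gain in (4) does not require an announced plan. For $j\neq k$, let $R_{jk}$ be the sum of $\delta^{t/T}c_{jk}(x_t\otimes y_t)$ over past rounds, and let $R_{jk}^+$ be its positive part. Define the *slack* of action $j$ by $\sigma_j=-\max_{k\ne j}R_{jk}$.

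If some slack is positive, the algorithm $\mathcal B_\delta$ plays an action of largest slack. Otherwise it plays a stationary distribution $y$, that is, a solution of
$$\sum_{j\neq k}y_jR^+_{jk}=y_k\sum_{l\neq k}R^+_{kl}\quad\text{for all }k.\tag{5}$$
An action with positive slack also solves (5). So this is the internal-regret procedure of [FV99, HM00], with weights and a rule for choosing among solutions.

**Theorem 5.2.** If $\delta<1$ and the game is not rigid, then $\mathcal B_\delta$ Pareto-dominates every no-swap-regret algorithm on $\{\delta\}$.

*Proof.* Equation (5) gives $\sum_{j\ne k}R^+_{jk}c_{jk}(x\otimes y)=0$ for every $x$. So $\|R^+\|_2^2$ grows by $O(1)$ per round, and $R_{jk}\le O(\sqrt T)$ throughout. Every dynamic menu of $\mathcal B_\delta$ therefore lies in $\mathcal N_\delta$. By Lemma 3.5 and (4), it remains to show that each contains the schedule $\pi$ of Section 5.1, which uses a single action $j$.

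Let the optimizer begin with $\varepsilon T$ rounds of a strategy whose only best response is $j$. The bound on $R_{kj}$ shows that each $k\ne j$ receives total weight $O(\sqrt T)$. At this point $\sigma_k=O(\sqrt T)$ for $k\ne j$, while $\sigma_j=\Omega(\varepsilon T)$.

The optimizer then plays its part of $\pi$, delayed by $\varepsilon T$ rounds and truncated at round $T$. While the learner plays $j$, the other slacks do not change. The delay multiplies all weights by one factor, and $\pi\in\mathcal N_\delta$. So $\sigma_j$ never falls more than $O(1)$ below its value at the start of this phase, and the learner stays with $j$. The resulting schedule is within $O(\varepsilon)$ of $\pi$, and $\varepsilon$ is arbitrary. ∎

### 5.3 Large random games

In large random games, knowing $\delta$ exactly changes the answer. The proof is in Appendix A.

**Corollary 5.3.** Let the entries of $u_L$ be independent and uniform on $[-1,1]$. With probability tending to $1$ as $m,n\to\infty$, both of the following hold.

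1. For every $\delta<1$, every no-regret algorithm is Pareto-dominated on $\{\delta\}$.
2. For all $0<a<b\le1$, every no-swap-regret algorithm is Pareto-optimal on $[a,b]$.

## A Omitted proofs

### A.1 Proof of Lemma 3.1

Suppose $R_T\to R$ along a subsequence. Along it, the optimizer's optimal utility converges to its optimum on $R$. Limits of $\varepsilon$-best responses are therefore $\varepsilon$-optimal in $R$. So $\limsup v(T,\varepsilon)$ along the subsequence is at most the maximum of $L$ over the $\varepsilon$-optimal members of $R$. By compactness, this maximum tends to $V_L(R,u,\delta)$ as $\varepsilon\to0$. Hence $V_L(\mathcal A,u,\delta)\le V_L(R,u,\delta)$.

Conversely, fix $\varepsilon>0$. Choose a subsequence attaining $\liminf_Tv(T,\varepsilon)$ along which $R_T$ converges, say to $R$. Any optimal member of $R$ is a limit of transcripts, and these are eventually $\varepsilon$-best responses. Thus $\liminf_Tv(T,\varepsilon)\ge V_L(R,u,\delta)$, which is at least the stated infimum. ∎

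### A.2 Proof of Corollary 5.3

With probability $(m-1)(n-1)/(mn-1)\to1$, the two largest entries share neither a row nor a column. The second largest is then a best response in its row. So there is no dominant action, and $U_2$ bounds every entry outside column $j^*$. Corollary 4.5 and Theorem 4.1 give part 2.

For part 1, fix two rows $i,i'$. The points
$$p_j=\tfrac{\sqrt n}{2}\big(1-u_L(i,j),\ 1-u_L(i',j)\big)$$
are independent and uniform on $[0,\sqrt n]^2$. Consider the event that exactly three of them lie in $[0,1]^2$, one within sup-distance $10^{-3}$ of each of $(0.01,0.1)$, $(0.04,0.04)$ and $(0.1,0.01)$. Its probability is
$$n(n-1)(n-2)\big(4\cdot10^{-6}/n\big)^3(1-1/n)^{n-3},$$
which is at least an absolute constant $c>0$ for $n\ge3$.

On this event, the mixtures $(\frac34,\frac14)$, $(\frac12,\frac12)$ and $(\frac14,\frac34)$ of the two rows have three different best responses. So there are two corners with support $\{i,i'\}$. If both minimized $f$ on that edge, $f$ would be constant between them. Some column would then have equal entries in the two rows, which has probability zero.

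Disjoint pairs of rows are independent, so the game is rigid with probability at most $(1-c)^{\lfloor m/2\rfloor}$. Theorem 5.1 gives part 1. ∎
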